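\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\free}{\mathit{free}}
\newcommand{\type}{\mathit{type}}

\title{Finite Model Property for LFD by Secret Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic of functional dependence (LFD) of Baltag \& van Benthem describes dependencies between variables that hold locally, at one assignment of a team. Koudijs proved that LFD has the finite model property, using Herwig's theorem on extending partial isomorphisms. We give a short proof that needs only counting and modular addition. The finite model is written down directly: an assignment comes from a list of shares, and the value of a variable is the part of the list that it can see. The construction realizes exactly the types of any given type model. It gives every satisfiable formula a model of at most doubly exponential size, and of at most singly exponential size when the number of variables is fixed.
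\end{abstract}

\section{Introduction}
In the logic LFD of Baltag \& van Benthem \cite{BvB}, formulas are evaluated at an assignment $s$ taken from a fixed team. The formula $\mathbb{D}_X\psi$ says that the current values of the variables $X$ guarantee $\psi$, and the atom $D_Xy$ says that they fix the value of $y$. Baltag \& van Benthem proved decidability by means of finite \emph{type models}, which they unravelled into infinite dependence models. They asked whether finite dependence models suffice.

Koudijs \cite{Koudijs} proved that they do: LFD has the finite model property (FMP). He truncates the unravelled tree and extends it by a strong form of Herwig's theorem \cite{Herwig}. He then analyses the resulting automorphisms to obtain a bisimulation with the whole tree. This is the closest earlier work, and we know of no other proof. For the Guarded Fragment (GF), Gr\"adel's proof of the FMP by Herwig's methods \cite{Gradel} now has a simple probabilistic alternative, due to Fiuk \cite{Fiuk}. That result does not cover dependence atoms, whose first-order translation is unguarded. Van Benthem, ten Cate and Koudijs \cite{vBtCK} do reduce satisfiability in LFD to satisfiability in GF, but their way back to a dependence model is again by unravelling. They transfer the FMP in the opposite direction, from LFD to GF.

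In this paper we prove the FMP for the full logic directly, with no trees, automorphisms or bisimulations, and with no appeal to an earlier theorem. Each variable sees some positions in a list of shares. We arrange that if $X$ is supposed to determine $y$, then every position seen by $y$ is seen by a member of $X$. To recover the value of $y$, the set $X$ must also learn \emph{which} positions $y$ sees. We make this information a secret, which $X$ obtains by adding up its shares.

Several ingredients are borrowed. Realizing a fixed system of dependencies through its closed sets goes back to Armstrong \cite{Armstrong}. Values made of shared coordinates, and their relation to the lattice of closed sets, occur in work on the size of database joins \cite{GLVV,ANS}. Handing an additive share to everyone outside a given set is the secret sharing scheme of Ito, Saito and Nishizeki \cite{ISN}, and Wang \cite{Wang} uses additive shares to represent simplicial epistemic models. The use of all orderings of a fixed multiset is taken from Chan and Yeung \cite{CY}. Our contribution consists of two steps that let the dependencies vary within one team. We choose multiplicities that are compatible across all types, and we put the pattern of visibility itself into the secret.

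We begin with the definitions, which come from \cite{BvB}. Fix a set $\mathrm{Var}$ of variables and a relational language $\tau$. Either may be infinite.

\begin{definition}{(\textbf{Syntax})}
The formulas of LFD are given by
\[\varphi::=P\mathbf{x}\mid D_Xy\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathbb{D}_X\varphi,\]
with $P\in\tau$, $\mathbf{x}$ a tuple of variables of matching length, $y$ a variable and $X$ a finite set of variables. The set $\free(P\mathbf{x})$ consists of the variables in $\mathbf{x}$, and $\free(D_Xy)=\free(\mathbb{D}_X\varphi)=X$. A Boolean combination has the free variables of its components.
\end{definition}

\begin{definition}{(\textbf{Dependence Models and Semantics})}
A \emph{dependence model} $\mathbb{M}=(M,A)$ consists of a $\tau$-structure $M=(O,I)$ and a non-empty \emph{team} $A\subseteq O^{\mathrm{Var}}$. It is \emph{finite} if both $O$ and $A$ are. Write $s=_Xt$ when $s$ and $t$ agree on $X$. For $s\in A$, the Boolean clauses are classical, and
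\begin{align*}
s\models P\mathbf{x}&\quad\text{iff}\quad s(\mathbf{x})\in I(P),\\
s\models D_Xy&\quad\text{iff}\quad t(y)=s(y)\text{ for every }t\in A\text{ with }s=_Xt,\\
s\models\mathbb{D}_X\psi&\quad\text{iff}\quad t\models\psi\text{ for every }t\in A\text{ with }s=_Xt.
\end{align*}
\end{definition}

Let $V$ be a finite set of variables. A \emph{closure set over $V$} is a finite set $\Phi$ of formulas that uses only variables from $V$, is closed under subformulas, and contains $D_Xy$ whenever $X\cup\{y\}\subseteq V$. For $\Sigma,\Delta\subseteq\Phi$ and $X\subseteq V$, put
\[\Sigma|_X:=\{\psi\in\Sigma\mid\free(\psi)\subseteq X\},\qquad D^\Sigma_X:=\{y\in V\mid D_Xy\in\Sigma\},\]
and write $\Sigma\equiv_X\Delta$ if $\Sigma|_X=\Delta|_X$. Since $\free(D_Xy)=X$,
\begin{equation}\label{eq:closure}
\Sigma\equiv_C\Delta\ \text{ and }\ X\subseteq C\quad\text{imply}\quad D^\Sigma_X=D^\Delta_X.
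\end{equation}

\begin{definition}{(\textbf{Type Models})}
A \emph{type model} for $\Phi$ is a non-empty family $\mathfrak{M}$ of subsets of $\Phi$, called \emph{types}, such that the following hold for each $\Sigma\in\mathfrak{M}$. Here formulas range over $\Phi$, and $X,Y$ over subsets of $V$.
\begin{itemize}
\item[(a)] $\neg\psi\in\Sigma$ iff $\psi\notin\Sigma$, and $\psi\wedge\chi\in\Sigma$ iff $\psi,\chi\in\Sigma$.
\item[(b)] $X\subseteq D^\Sigma_X$, and $Y\subseteq D^\Sigma_X$ implies $D^\Sigma_Y\subseteq D^\Sigma_X$.
\item[(c)] If $\mathbb{D}_X\psi\in\Sigma$, then $\psi\in\Sigma$.
\item[(d)] If $\mathbb{D}_X\psi\notin\Sigma$, then some $\Delta\in\mathfrak{M}$ has $\psi\notin\Delta$ and $\Sigma\equiv_C\Delta$, where $C=D^\Sigma_X$.
\item[(e)] Every $\Delta\in\mathfrak{M}$ has $\Sigma\equiv_C\Delta$, where $C=D^\Sigma_\emptyset$.
\end{itemize}
\end{definition}

Call $C\subseteq V$ \emph{$\Sigma$-closed} if $D^\Sigma_C=C$. By (b), $D^\Sigma_X$ is the least $\Sigma$-closed set containing $X$. For an assignment $s$ in a dependence model, let $\type_\Phi(s):=\{\psi\in\Phi\mid s\models\psi\}$.

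\begin{lemma}\label{lem:types}
For every dependence model $(M,A)$, the family $\{\type_\Phi(s)\mid s\in A\}$ is a type model.
\end{lemma}
\begin{proof}
Conditions (a)--(c) are immediate from the semantics. Assignments that agree on $\free(\psi)$ agree on the truth of $\psi$: this is clear from the three displayed clauses, and is preserved by Boolean combinations. Now let $s=_Xt$, with types $\Sigma$ and $\Delta$. Then $s=_Ct$ for $C=D^\Sigma_X$, and so $\Sigma\equiv_C\Delta$. Choosing $t$ to falsify $\psi$ gives (d), and taking $X=\emptyset$ gives (e).
\end{proof}

\section{Masks}
Fix a type model $\mathfrak{M}$ for a closure set $\Phi$ over $V$, and let $k=|V|$. We first decide which positions each variable sees. For $C\subseteq V$ put
\[g(C):=(k+1)^{k-|C|},\]
and let $N:=g(D^\Sigma_\emptyset)$. By (e) and \eqref{eq:closure}, $N$ is the same for all $\Sigma\in\mathfrak{M}$.

\begin{definition}{(\textbf{Masks})}
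A \emph{mask} for $\Sigma\in\mathfrak{M}$ is a list $\sigma=(\sigma_1,\dots,\sigma_N)$ of $\Sigma$-closed sets, in which every $\Sigma$-closed set occurs, such that
\begin{equation}\label{eq:mask}
|\{i\mid X\subseteq\sigma_i\}|=g(D^\Sigma_X)\qquad\text{for all }X\subseteq V.
\end{equation}
Under $\sigma$, a variable $x$ \emph{sees} position $i$ if $x\notin\sigma_i$. A set $X$ \emph{sees} $i$ if one of its members does, that is, if $X\not\subseteq\sigma_i$.
\end{definition}

For example, let $V=\{x,y\}$. If all subsets are closed, a mask lists $\emptyset,\{x\},\{y\},V$ with multiplicities $4,2,2,1$. If only $\emptyset,\{y\},V$ are closed, so that $x$ determines $y$, their multiplicities are $6,2,1$. In both cases $y$ sees six of the nine positions. We can therefore pass from one system of dependencies to the other without changing what $y$ sees. The next two lemmas show that this works in general.

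\begin{lemma}\label{lem:exist}
Every $\Sigma\in\mathfrak{M}$ has a mask.
\end{lemma}
\begin{proof}
Let $C,E$ range over $\Sigma$-closed sets. Working downwards from $V$, define integers $n(C):=g(C)-\sum_{E\supsetneq C}n(E)$. A closed set contains $X$ iff it contains $D^\Sigma_X$, so
\[\sum_{E\supseteq X}n(E)=g(D^\Sigma_X)\qquad\text{for all }X\subseteq V.\]
Each $n(C)$ is positive, by downward induction. Indeed, if $n(E)>0$ for all $E\supsetneq C$, then
\[\sum_{E\supsetneq C}n(E)\;\le\;\sum_{y\in V\setminus C}\ \sum_{E\supseteq C\cup\{y\}}n(E)\;=\;\sum_{y\in V\setminus C}g\bigl(D^\Sigma_{C\cup\{y\}}\bigr)\;\le\;k\cdot\frac{g(C)}{k+1}\;<\;g(C).\]
List each closed set $C$ exactly $n(C)$ times. This list satisfies \eqref{eq:mask}, and the case $X=\emptyset$ shows that its length is $N$.
\end{proof}

\begin{lemma}\label{lem:match}
Let $\Sigma,\Delta\in\mathfrak{M}$ with $\Sigma\equiv_C\Delta$, and let $\sigma$ be a mask for $\Sigma$. Then $\Delta$ has a mask $\delta$ with $\delta_i\cap C=\sigma_i\cap C$ for all $i$.
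\end{lemma}
\begin{proof}
For $Y\subseteq C$, inclusion--exclusion and \eqref{eq:mask} give
\[|\{i\mid\sigma_i\cap C=Y\}|=\sum_{Y\subseteq X\subseteq C}(-1)^{|X\setminus Y|}\,g(D^\Sigma_X).\]
Take any mask $\delta$ for $\Delta$. By \eqref{eq:closure}, the same sum counts the positions with $\delta_i\cap C=Y$. So the lists $(\sigma_i\cap C)_i$ and $(\delta_i\cap C)_i$ are equal up to order. Reorder $\delta$ accordingly; the result is still a mask.
\end{proof}

\section{Finite Model Property}
We now fill the positions with shares. Two facts about the resulting team will suffice: assignments that agree on $X$ also agree on whatever $X$ should determine, and every witness that a type asks for is present.

Let $B$ be the finite set of all pairs $(\Sigma,\sigma)$ with $\Sigma\in\mathfrak{M}$ and $\sigma$ a mask for $\Sigma$. By Lemma~\ref{lem:exist} we can fix some $(\Sigma^0,\sigma^0)\in B$. For $X\subseteq V$, the \emph{$X$-secret} of $(\Sigma,\sigma)$ is
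\[\bigl(\,\Sigma|_X,\ (\sigma_i\cap D^\Sigma_X)_{i\le N}\,\bigr).\]
Its second component records which positions are seen by each variable in $D^\Sigma_X$. Let $q:=|B|+1\ge2$. For each $X$, number the $X$-secrets by distinct elements of $\mathbb{Z}_q$, giving the number $0$ to that of $(\Sigma^0,\sigma^0)$. Write $c_X(\Sigma,\sigma)$ for the number of the $X$-secret of $(\Sigma,\sigma)$.

\begin{definition}{(\textbf{States})}
A \emph{share} is a function $\mathcal{P}(V)\to\mathbb{Z}_q$. A \emph{state} of type $\Sigma$ is a triple $a=(\Sigma,\sigma,r)$, where $(\Sigma,\sigma)\in B$ and $r=(r_1,\dots,r_N)$ is a list of shares such that, for every $X\subseteq V$,
\begin{equation}\tag{$*_X$}
\sum_{i\,:\,X\not\subseteq\sigma_i}r_i(X)=c_X(\Sigma,\sigma).
\end{equation}
The state $a$ defines an assignment $s_a$ by
\[s_a(x):=\bigl(x,\ \{(i,r_i)\mid x\notin\sigma_i\}\bigr)\qquad\text{for }x\in V,\]
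and $s_a(x):=\bullet$ for $x\notin V$, where $\bullet$ is a fixed extra object.
\end{definition}

There are finitely many states, and $(\Sigma^0,\sigma^0)$ with all shares zero is one of them. Our finite dependence model $\mathbb{M}=((O,I),A)$ has the team $A:=\{s_a\mid a\text{ a state}\}$. Its domain $O$ consists of $\bullet$ and all values $s_a(x)$, and
\[I(P):=\{s_a(\mathbf{x})\mid a\text{ is a state whose type contains }P\mathbf{x}\}.\]

\begin{lemma}{\textbf{(Agreement)}}\label{lem:agree}
Let $a,b$ be states of types $\Sigma,\Delta$, and let $X\subseteq V$. If $s_a=_Xs_b$, then $\Sigma\equiv_X\Delta$ and $s_a(y)=s_b(y)$ for all $y\in D^\Sigma_X$.
\end{lemma}
\begin{proof}
Write $a=(\Sigma,\sigma,r)$ and $b=(\Delta,\delta,r')$. As $s_a=_Xs_b$, the set $X$ sees the same positions under $\sigma$ and $\delta$, and $r_i=r'_i$ at each of them. By $(*_X)$, the pairs $(\Sigma,\sigma)$ and $(\Delta,\delta)$ have the same $X$-secret. Hence $\Sigma\equiv_X\Delta$, so that $D^\Sigma_X=D^\Delta_X$, and each $y\in D^\Sigma_X$ sees the same positions under $\sigma$ and $\delta$.

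Let $i$ be one of the positions that $y$ sees. The set $\sigma_i$ is $\Sigma$-closed and omits $y\in D^\Sigma_X$, so it cannot contain $X$. Thus $X$ sees $i$, and $r_i=r'_i$. It follows that $s_a(y)=s_b(y)$.
\end{proof}

\begin{lemma}{\textbf{(Witnesses)}}\label{lem:witness}
Let $a$ be a state of type $\Sigma$, let $C$ be $\Sigma$-closed, and let $\Delta\in\mathfrak{M}$ with $\Sigma\equiv_C\Delta$. Then there is a state $b$ of type $\Delta$ with $\{x\in V\mid s_a(x)=s_b(x)\}=C$.
\end{lemma}
\begin{proof}
Write $a=(\Sigma,\sigma,r)$, and take $\delta$ from Lemma~\ref{lem:match}. Each variable in $C$ then sees the same positions under $\sigma$ and $\delta$. By \eqref{eq:closure}, $C$ is $\Delta$-closed, so $\delta_j=C$ for some $j$. We change only the share at $j$. Put $r'_i:=r_i$ for $i\ne j$, and define $r'_j(X)$ for each $X\subseteq V$ so that $b:=(\Delta,\delta,r')$ satisfies $(*_X)$, as follows.
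\begin{itemize}
\item If $X\not\subseteq C$, then $X$ sees $j$ under $\delta$. So $r'_j(X)$ is one of the summands in $(*_X)$, and we solve for it.
\item If $X\subseteq C$, put $r'_j(X):=r_j(X)+1$. The set $X$ sees the same positions under both masks, and $j$ is not among them, so the left side of $(*_X)$ is the same for $a$ and $b$. The right side is the same as well: the two $X$-secrets coincide, because $\Sigma\equiv_X\Delta$ and $D^\Delta_X=D^\Sigma_X\subseteq C$.
\end{itemize}
Thus $b$ is a state. A variable $x\in C$ sees the same positions as before and does not see $j$, so $s_a(x)=s_b(x)$. A variable $y\in V\setminus C$ sees $j$ under $\delta$, and $r'_j\neq r_j$ by the case $X=\emptyset$. So the pair $(j,r'_j)$ occurs in $s_b(y)$ but not in $s_a(y)$.
\end{proof}

\begin{theorem}{\textbf{(Finite Representation of Type Models)}}\label{thm:rep}
Let $\mathfrak{M}$ be a type model for a closure set $\Phi$ over $k$ variables. There is a finite dependence model $(M,A)$ with $\mathfrak{M}=\{\type_\Phi(s)\mid s\in A\}$. It has at most $k|A|+1$ objects, and
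\[|A|\le(|\mathfrak{M}|+1)^{e(k)},\qquad\text{where }e(k):=2^{k+1}(k+1)^{2k+1}.\]
\end{theorem}
\begin{proof}
Take the model $\mathbb{M}$ above. We show by induction on $\psi\in\Phi$ that, for every state $a$ with type $\Sigma$,
\[s_a\models\psi\quad\text{iff}\quad\psi\in\Sigma.\]
The Boolean cases follow from (a).
\begin{itemize}
\item[($P\mathbf{x}$)] If $P\mathbf{x}\in\Sigma$, then $s_a(\mathbf{x})\in I(P)$ by definition. Conversely, suppose that $s_a(\mathbf{x})=s_b(\mathbf{z})$, where the type of $b$ contains $P\mathbf{z}$. Values are tagged with their variables, so $\mathbf{z}=\mathbf{x}$. Lemma~\ref{lem:agree}, applied to $X=\free(P\mathbf{x})$, gives $P\mathbf{x}\in\Sigma$.

\item[($D_Xy$)] If $D_Xy\in\Sigma$, then $s_a\models D_Xy$ by Lemma~\ref{lem:agree}. Otherwise, Lemma~\ref{lem:witness} with $C=D^\Sigma_X$ and $\Delta=\Sigma$ gives an assignment that agrees with $s_a$ on $X$ but not on $y$.

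\item[($\mathbb{D}_X\chi$)] Suppose that $\mathbb{D}_X\chi\in\Sigma$ and $s_a=_Xs_b$. By Lemma~\ref{lem:agree}, the type of $b$ contains $\mathbb{D}_X\chi$, and by (c) it contains $\chi$. So $s_b\models\chi$ by induction. If instead $\mathbb{D}_X\chi\notin\Sigma$, take $\Delta$ and $C$ from (d). Lemma~\ref{lem:witness} gives a state $b$ of type $\Delta$ with $s_a=_Xs_b$, and $s_b\not\models\chi$ by induction.
\end{itemize}
Moreover, every $\Delta\in\mathfrak{M}$ is the type of a state: by (e), Lemma~\ref{lem:witness} applies to a state of type $\Sigma^0$ and $C=D^{\Sigma^0}_\emptyset$. So the types realized in $\mathbb{M}$ are exactly those of $\mathfrak{M}$.

For the size, note that $q\le|\mathfrak{M}|\,2^{kN}+1\le(|\mathfrak{M}|+1)^{kN+1}$, and that there are at most $|B|\,q^{2^kN}\le q^{2^kN+1}$ states. As $1\le N\le(k+1)^k$, we have $(kN+1)(2^kN+1)\le e(k)$. Each assignment contributes at most $k$ objects besides $\bullet$.
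\end{proof}

\begin{corollary}{\textbf{(Finite Model Property)}}\label{cor:fmp}
Every satisfiable LFD-formula $\varphi$ is satisfied in a finite dependence model. If $\varphi$ has length $\ell$ and contains $k$ variables, there is such a model with $|A|\le2^{(\ell+k2^k+1)e(k)}$ and at most $k|A|+1$ objects.
\end{corollary}
\begin{proof}
Let $V$ be the set of variables occurring in $\varphi$. Let $\Phi$ consist of the subformulas of $\varphi$ and the atoms $D_Xy$ over $V$, so that $|\Phi|\le\ell+k2^k$. By Lemma~\ref{lem:types}, a model of $\varphi$ yields a type model for $\Phi$. It has at most $2^{|\Phi|}$ types, one of which contains $\varphi$. Apply Theorem~\ref{thm:rep}.
\end{proof}

\section{Conclusion}
We have represented every type model by an explicit finite dependence model, and so reproved Koudijs's theorem. The combinatorial work done by Herwig's theorem in \cite{Koudijs} is done here by the two counting lemmas on masks. A witness is then obtained by choosing a matching mask and changing a single share. The model stays finite because a secret describes only formulas and masks, and never the shares themselves. Since $e(k)=2^{O(k\log k)}$, its size is at most doubly exponential in the length of the formula, and at most singly exponential for fixed $k$.

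\appendix
\section{Modal Finite Model Property}
Koudijs also treats the modal semantics of LFD, by a separate argument based on a more general form of Herwig's theorem \cite[first version, Appendix A]{Koudijs}. That statement follows from Corollary~\ref{cor:fmp} by the usual passage from teams to relational models \cite{BvB}.

\begin{definition}{(\textbf{Standard Relational Models})}
A \emph{standard relational model} is a set of worlds with an equivalence relation $\sim_X$ for each finite $X\subseteq\mathrm{Var}$, and a valuation of the atoms $P\mathbf{x}$ and $D_Xy$, such that:
\begin{enumerate}
\item[(1)] $\sim_\emptyset$ is universal, and ${\sim_X}\cap{\sim_Y}\subseteq{\sim_{X\cup Y}}$;
\item[(2)] $D_Xy$ holds at $s$ iff every $t\sim_Xs$ has $t\sim_{\{y\}}s$;
\item[(3)] at each world, $D_Xx$ holds for $x\in X$, and $D_Xz$ holds whenever $D_Yz$ and all $D_Xy$ with $y\in Y$ do;
\item[(4)] worlds related by $\sim_X$ agree on all $D_Xy$, and on all $P\mathbf{x}$ with variables in $X$.
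\end{enumerate}
The operator $\mathbb{D}_X$ is read as the box modality for $\sim_X$.
\end{definition}

\begin{corollary}{\textbf{(Modal Finite Model Property)}}
Every satisfiable LFD-formula holds at some world of a finite standard relational model.
\end{corollary}
\begin{proof}
Take as worlds the finite team given by Corollary~\ref{cor:fmp}. Let $\sim_X$ be $=_X$, and give each atom its truth value in the dependence model. Conditions (1)--(4) are immediate from the semantics, and by induction all formulas keep their truth values.
\end{proof}

\end{document}
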